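# Crossing Families, Minimum Cuts and Two Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow represents a crossing family by two trees of posets. We determine when this can be improved to a single network, in the manner of the cactus of an undirected graph. The network may have auxiliary vertices, and its minimum cuts must restrict to the given family. Two examples, on four and six elements, show that such a network need not exist. The conditions they violate are the only obstructions: a crossing family has a network iff all its restrictions to at most six elements do. The number six cannot be lowered. If a family on $n$ elements has a network, it has one with edge connectivity 1 and at most $9n$ vertices. This gives a directed analog of the cactus theorem, and a single-network representation for every intersecting family. No time bound is claimed for the construction.

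## 1. Introduction

The minimum cuts of an undirected graph can be displayed in one small graph. Dinits, Karzanov and Lomonosov showed that they are the minimum cuts of a cactus on $O(n)$ vertices, some of which are auxiliary [DKL].

For directed graphs the natural setting is a crossing family. Two subsets $X,Y$ of an $n$-element set $S$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $S-(X\cup Y)$ are nonempty. A *crossing family* contains the union and intersection of any two members that cross. Gabow [Ga] uses centroids to store any crossing family in $O(n^2)$ space, as two trees labelled by posets. We ask how far this representation can be pushed toward the cactus.

The *restriction* of a family to a set $P$ consists of the intersections of its members with $P$. Call a family over $S$ *representable* if it is the restriction to $S$ of the minimum cuts of a directed network. The network can have any number of extra vertices and any capacities. The sets $\emptyset$ and $S$ are disregarded.

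We show that a crossing family is representable iff it satisfies one condition on four elements and one on six elements. Neither condition can be dropped. When both hold, edge connectivity 1 and $9n$ vertices suffice. So the size is $O(n^2)$, as in [Ga], but one network replaces all the posets.

The paper is arranged as follows. Section 2 states the theorem, proves the conditions necessary and gives the two examples. The next three sections supply the inductive step for sufficiency. Section 3 finds a root and an order on the remaining elements. Section 4 turns the order into a digraph of blocks. Section 5 substitutes networks for the blocks. Section 6 completes the proof and applies it to directed minimum cuts, intersecting families and dijoins.

Earlier theorems of this kind concern families closed under complement. Fleiner and Jordán represent every such crossing family by a hypercactus [FJ]; see also the decomposition theory of Cunningham and Edmonds [CE]. Dinitz and Nutov characterize the families of bisections that have a cactus model [DN]. Dinitz and Vainshtein show that in an undirected graph, the minimum cuts separating a set of terminals are also described by a cactus [DV]. Our six-element example shows that this last theorem has no directed analog of the present form.

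Our four-element example is essentially due to Živný, Cohen and Jeavons [ZCJ]. It is the family of minimizers of a submodular function, taken from [PY], that they proved is not expressible by cuts with hidden variables. Their characterization is for functions of four variables, while ours is for families on any number of elements. Our construction borrows the poset of [PQ] and the step of splitting along an uncrossed set from [CE]. It is guided by the dominator structure of digraphs of connectivity 1 [GIP].

We use the following conventions. Every family over $S$ contains the *trivial* sets $\emptyset$ and $S$. Thus a crossing family contains the union of two members that meet, and the intersection of two members that miss a common element. A *ring family* is closed under all unions and intersections. A set *splits* $P$ if it contains some but not all of $P$. We write $X+x$ and $X-x$ for adding and deleting an element. The set $m(X,Y,Z)$ consists of the elements lying in at least two of $X,Y,Z$.

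In a network, $\rho(W)$ is the capacity of the edges entering $W$. A *minimum cut* is a nonempty proper vertex set minimizing $\rho$. The minimum value is the edge connectivity $\lambda$, assumed finite. The *dual* of a statement is obtained by complementing all members of the family and reversing all edges.

## 2. The two obstructions

This section states the theorem and proves its negative half.

A *Pasch configuration* consists of four triples on six elements, such that any two triples share exactly one element and no three share any. We name the elements $ij$, for $1\le i<j\le4$, so that $ij$ lies in triples $i$ and $j$.

**Theorem 2.1.** For a crossing family $\mathcal F$ on $n\ge1$ elements the following are equivalent.

(i) $\mathcal F$ is representable.

(ii) $\mathcal F$ is represented by a network with capacities 1 and 2, edge connectivity 1 and at most $9n$ vertices.

(iii) No restriction of $\mathcal F$ to four elements has exactly five 2-element sets. Any restriction to six elements that contains a Pasch configuration contains the complements of at least two of its triples.

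(iv) $\mathcal F$ has these two closure properties.

- **(A)** If $S$ is partitioned into four nonempty parts and five of the six unions of two parts are in $\mathcal F$, then so is the sixth.
- **(B)** Let $T_1,\dots,T_4\in\mathcal F$. Suppose that for each pair $ij$, some element lies in $T_i$ and $T_j$ and in neither of the other two sets. Then at least two of the four sets $m(T_i,T_j,T_k)$ are in $\mathcal F$.

Clearly (ii) implies (i). The next two lemmas lead from (i) to (iv).

**Lemma 2.1.** (i) implies (iii).

*Proof.* If $\lambda=0$ the minimum cuts and their restrictions are ring families. Then (iii) is immediate, since the sets it asks for are obtained from the given ones by unions and intersections.

Assume $\lambda>0$. We use two facts from [Ga, Lemma 8.1 and its proof]. If minimum cuts $X,Y$ cross, no edge of positive capacity joins $X-Y$ and $Y-X$. If three minimum cuts pairwise meet, are pairwise incomparable and have no common vertex, then they cover all vertices.

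Consider elements $1,2,3,4$. Suppose minimum cuts $T_{ij}$ restrict to $\{i,j\}$ for all pairs except $\{1,3\}$. The sets $T_{12},T_{14},T_{24}$ miss 3, so they have a common vertex $c$. Similarly $T_{23},T_{34},T_{24}$ have a common vertex $c'$. The sets
$$C=(T_{12}\cap T_{24})\cup(T_{23}\cap T_{24}),\qquad C'=(T_{14}\cap T_{24})\cup(T_{34}\cap T_{24})$$
are minimum cuts restricting to $\{2\}$ and $\{4\}$. Both contain $c$ and $c'$, so $C\cap C'$ is a minimum cut. It meets the minimum cuts $T_{12}\cap T_{14}$ and $T_{23}\cap T_{34}$. The union of these three is a minimum cut restricting to $\{1,3\}$.

Next let minimum cuts $T_1,\dots,T_4$ restrict to a Pasch configuration. If $T_i,T_j,T_k$ have a common vertex, then $m(T_i,T_j,T_k)$ is a minimum cut. It restricts to the complement of the fourth triple.

So if (iii) fails, we can number the sets so that no three including $T_4$ have a common vertex. Any three including $T_4$ then cover all vertices. Hence a vertex of $T_4$ lies in at most one other $T_i$, and a vertex outside $T_4$ lies in at least two. Any edge entering $T_4$ therefore joins $T_i-T_4$ and $T_4-T_i$ for some $i$. This gives $\rho(T_4)=0$, a contradiction. ∎

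**Lemma 2.2.** (iii) implies (iv).

*Proof.* For (A) let the parts be $P_1,\dots,P_4$, with $P_1\cup P_3$ the sixth union. The five given sets show that $P_1$, $P_3$, $S-P_2$ and $S-P_4$ are members. Choose $p_i\in P_i$. By (iii) some member $Z$ contains $p_1,p_3$ and misses $p_2,p_4$. Form $Z\cup P_1\cup P_3$, and intersect it with $S-P_2$ and then $S-P_4$. The result is $P_1\cup P_3$, and each step stays in $\mathcal F$.

For (B) choose the six elements. Suppose a member $Z$ restricts to $\{12,13,23\}$. Add to $Z$ the three sets $T_i\cap T_j$, $i<j\le3$. Then intersect with the three sets $T_i\cup T_j$. Each step stays in $\mathcal F$, and the result is $m(T_1,T_2,T_3)$. By (iii) this argument applies to two of the four choices of indices. ∎

We now give the examples. Let $\mathcal E_4$ consist of all subsets of $\{1,2,3,4\}$ except $\{1,3\}$. Let $\mathcal E_6$ consist of the triples of a Pasch configuration and all sets of size 0, 1, 5 or 6. Both are crossing families. Each violates one condition of (iii), so neither is representable.

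Each also satisfies the other condition. For $\mathcal E_6$ note that a restriction to four elements has at most four 2-element sets, one for each triple. So Theorem 2.1 shows that every proper restriction of $\mathcal E_6$ is representable. Thus testing five elements at a time is not enough.

Both families arise from submodular functions. For $\mathcal E_4$ take the function equal to 0 on trivial sets, 2 on $\{1,3\}$ and 1 elsewhere. For $\mathcal E_6$ we can even use a network, provided we minimize only over cuts that split the six elements.

**Lemma 2.3.** There is a network with 14 vertices, six of them terminals, whose minimum cuts among those splitting the terminals restrict to $\mathcal E_6$.

*Proof.* The vertices are the terminals $ij$, and $a_i,b_i$ for $1\le i\le4$. Infinite edges go from $b_k$ to $ij$ for $k\ne i,j$, and from $ij$ to $a_i$ and $a_j$. A unit edge goes from $a_i$ to $b_{i+1}$, indices modulo 4.

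Let $\rho(W)$ be finite. Then $a_i\in W$ implies $b_{i+1}\in W$. So $\rho(W)$ is the number of $b$'s in $W$ minus the number of $a$'s.

View a nontrivial terminal set $X$ as a subgraph of $K_4$. The least $\rho(W)$ over sets $W$ restricting to $X$ is the number of vertices of $K_4$ avoided by some edge of $X$, minus the number having degree 3 in $X$. This is 2 for a single edge, a 3-edge star, or five edges. Otherwise it is at least 3. ∎

Three observations prepare the induction. Properties (A) and (B) are self-dual. They survive intersecting $\mathcal F$ with a ring family, because their conclusions are built from their hypotheses by unions and intersections. In particular they survive *shrinking* a set $X$: keep the members that do not split $X$, and regard $X$ as one element.

## 3. Finding an order

This section finds a preorder compatible with the family. One should think of its classes as the strong components that remain when a root $s$ is deleted from the desired network.

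For $s\in S$ write $N=S-s$ and
$$\mathcal A=\{A\subseteq N\mid A\in\mathcal F\},\qquad \mathcal B=\{B\subseteq N\mid S-B\in\mathcal F\}.$$
The letters $A$ and $B$ denote members of these two families. Each family is closed under intersection, and under union of sets that meet. Furthermore
$$A-B\in\mathcal A\ \text{ if } B\not\subseteq A,\qquad B-A\in\mathcal B\ \text{ if } A\not\subseteq B. \tag{1}$$

Consider a preorder $\preceq$ on $N$, with strict part $\prec$. Its *classes* are the maximal sets of equivalent elements. An *ideal* is a set closed under predecessors. For an element or set $X$, let $X^-$ be the ideal it generates, and let $X^+$ be its closure under successors. We seek these properties.

- **(O1)** For every ideal $Y$, $A\cap Y\in\mathcal A$ and $B-Y\in\mathcal B$.
- **(O2)** An element outside $A$ that precedes one element of $A$ precedes all of them. An element outside $B$ that follows one element of $B$ follows all of them.
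- **(O3)** Let $v,v'$ be incomparable. If $v,v'\prec u\prec w$, some $\mathcal A$-set contains $v,v',u$ and misses the class of $w$. If $w\prec u\prec v,v'$, some $\mathcal B$-set does so.
- **(O4)** For some ideal $Y$, $Y$ contains a nonempty $\mathcal A$-set and $N-Y$ contains a nonempty $\mathcal B$-set.

These properties are self-dual, where duality exchanges $\mathcal A$ with $\mathcal B$ and reverses the order.

Call $\mathcal F$ *reduced* if it has a nontrivial member, every member of size between 2 and $n-2$ crosses another member, and every member of size 1 or $n-1$ is the intersection or union of two crossing members.

**Lemma 3.1.** A reduced crossing family satisfying (A) and (B) has a root $s$ and a preorder satisfying (O1)–(O4).

*Proof.* Choose a smallest set $X$ such that $|X|\ge2$ and $X$ or its complement is in $\mathcal F$. Some two members cross, so $|X|\le n-2$. By duality assume $X\in\mathcal F$. Minimality gives:

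$(*)$ If $W\in\mathcal F$ splits $X$, then either $|W|=n-1$ or $W\cap X$ is a singleton belonging to $\mathcal F$.

Indeed if $W\cup X\ne S$ then $W\cap X\in\mathcal F$, and otherwise $S-W$ is a proper subset of $X$. Since some member crosses $X$, there is $y\in X$ with $\{y\}\in\mathcal F$.

We will choose $s$ and a ring family $\mathcal R$ over $N$ such that for $Y\in\mathcal R$,
$$Y\cup A\in\mathcal R\ \text{ if $A$ meets $Y$},\qquad Y-B\in\mathcal R\ \text{ if } B\not\subseteq Y. \tag{2}$$
The preorder is the one whose ideals are the sets of $\mathcal R$.

Property (O2) follows from (2). Let $u\notin A$, $u\preceq v$ and $v,v'\in A$. The ideal $v'^-\cup A$ contains $v$, hence $u$. So $u\preceq v'$. The statement for $B$ is dual.

*Case 1: $X=\{s,y\}$.* Call a nonempty proper subset $Y$ of $N$ *good* if $Y\in\mathcal A$ and $N-Y\in\mathcal B$. The set $\{y\}$ is good. By (1), the operations in (2) take a good set to a good set, $\emptyset$ or $N$. Join two good sets when one contains the other, and let $\mathcal C$ be the connected component of $\{y\}$. Then $\mathcal R=\mathcal C\cup\{\emptyset,N\}$ satisfies (2). We show it is closed under union; intersection is dual.

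Suppose good sets $Y,Y'$ have $Y\cup Y'\ne N$. Then $Y\cap Y'=Y-(N-Y')$ is good or empty. If both lie in a good set $Y''$, then
$$Y\cup Y'=Y''-\big((N-Y)\cap(N-Y')\big)$$
is good. Call two minimal sets of $\mathcal C$ *linked* if some good set contains both. Thus distinct linked sets are disjoint and have a good union.

Linking is transitive. For let $Y_1$ be linked to $Y_0$ and $Y_2$, all three distinct. Their union is good or equals $N$. In the first case we are done. In the second case $\{s\},Y_0,Y_1,Y_2$ partition $S$. The family contains $Y_0\cup Y_1$, $Y_1\cup Y_2$ and the three sets $Y_i+s$. By (A) it contains $Y_0\cup Y_2$. This set is good, since $(N-Y_0)\cap(N-Y_2)\in\mathcal B$.

As $\mathcal C$ is connected, any two of its minimal sets are linked. Given $Y,Y'\in\mathcal C$, take the union of a minimal set in each. Adding $Y$ and then $Y'$ by (2) shows $Y\cup Y'\in\mathcal R$.

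All nontrivial ideals are good. This gives (O1), (O3) and (O4).

*Case 2: $|X|\ge3$.* We first show that we can choose distinct $s,y\in X$ with $S-s\notin\mathcal F$ and $\{y\}\in\mathcal F$.

Suppose $S-x\in\mathcal F$ for some $x\in X$. Then $S-x$ is the union of two crossing members. By $(*)$ each has at most one element of $X$. So $|X|=3$, and the two elements of $X-x$ form singleton members.

Hence if the desired choice is impossible, then $X=\{x_1,x_2,x_3\}$ and all three sets $S-x_i$ are members. Let $W_i$ be the largest member that meets $X$ exactly in $x_i$. Then $W_i\cup W_j=S-x_k$ for distinct $i,j,k$. By the minimality of $X$, each $W_i$ misses some $c_i\notin X$. This element lies in $W_j\cap W_k$.

So (B) applies to $W_1,W_2,W_3,X$, and some $m(W_i,W_j,X)$ is a member. It contains $x_i,x_j$ and misses $x_k,c_i$, contradicting $(*)$.

Now fix $s,y$ and put $Y_0=X-s$. By $(*)$ an $\mathcal A$-set that meets $Y_0$ does so in a single element $x$, with $\{x\}\in\mathcal A$. Call it an *$x$-set*. For $x\ne x'$, an $x$-set and an $x'$-set are disjoint, since otherwise their union violates $(*)$. Let $D_x$ be the largest $x$-set.

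Let $\mathcal R$ consist of $\emptyset$, $N$, and all unions of $Y_0$ with any number of $x$-sets, for any elements $x$. This is a ring family.

Consider a nontrivial $Y\in\mathcal R$. Since $Y+s\in\mathcal F$, we have $N-Y\in\mathcal B$. Any $A$ meeting $Y$ lies in one $D_x$, and $Y\cap D_x$ is an $x$-set. These facts give (O1) and the first half of (2).

For the second half let $B\not\subseteq Y$. If $B$ misses $Y_0$, then (1) shows that subtracting $B$ from an $x$-set in $Y$ leaves an $x$-set. So $Y-B\in\mathcal R$. Otherwise $|B|\ge2$, and $(*)$ applied to $S-B$ shows $Y_0\subseteq B$. Then $B$ contains every $x$-set $A\subseteq Y$. If not, $A\cup(S-B)$ is a member that meets $X$ in $\{s,x\}$ and also misses an element of $B-Y$, contradicting $(*)$. Thus $Y-B=\emptyset$.

For the first half of (O3), note that $Y_0$ is the least class, so $v,v',u\notin Y_0$. The ideal $u^-$ misses $w$, so it is the union of $Y_0$ and one $x$-set. That $x$-set is the required set. For the second half use $u^+\in\mathcal B$. Finally (O4) holds for $Y_0$. ∎

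## 4. Blocks and servers

This section assigns each set to the part of the network that will contain its entering edge. Throughout Sections 4 and 5 assume (B) and (O1)–(O3). Every definition and statement comes with its dual. The sets $A$ and $B$ are nonempty whenever we refer to their classes or servers.

Let $G$ be the Hasse diagram of the classes, with edges directed from earlier to later. Add the vertex $s$, with edges to the minimal classes and from the maximal classes.

A class met by $A$ is *first* in $A$ if it is minimal among such classes, and *inner* otherwise. Dually the classes met by $B$ are *last* or *inner*. Property (O2) gives:

**(F1)** $A$ contains each of its inner classes and meets all their in-neighbors in $G$. Its first classes have the same in-neighbors. If $A$ splits a class, that is its only first class.

Among the classes that belong to $\mathcal A$, call two equivalent if they are equal, or are incomparable and have their union in $\mathcal A$. Equivalent classes have the same in-neighbors. If $K$ and $K''$ are distinct and equivalent to a third class, the three form an antichain. Intersecting their union with $(K\cup K'')^-$ shows that $K$ and $K''$ are equivalent.

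So these classes are partitioned into *in-groups*. The union of an in-group is in $\mathcal A$. By (O1), if $A$ splits no class then its first classes lie in one in-group. *Out-groups* are dual.

Call a class $K$ *in-exempt* if it is the only last class of a set $B$ that has an inner class. Such a $K$ is equivalent to no other class. Indeed some in-neighbor of $K$ is inner in $B$, so all out-neighbors of that class lie in $K^-$.

Create an *in-gate* for each in-group, except those consisting of an in-exempt class. Dually create *out-gates*. Form a digraph $G'$ by routing each edge $KK'$ of $G$ through the out-gate of $K$ and then the in-gate of $K'$, whenever these exist. We say these gates *lie on* the edge. The classes of a group share the relevant neighbors, so no new adjacency between classes is created.

A *block* is a class or a gate. The digraph $G'-s$ is acyclic. Write $\beta<\gamma$ if it has a path from $\beta$ to a different block $\gamma$.

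The *server* $\sigma(A)$ is the in-gate of the first classes of $A$, if $A$ splits no class and this gate exists. Otherwise $A$ has only one first class, and that class is its server. The server depends only on the part of $A$ in its first classes. If $K$ is a class met by $A$, then $A\cap K^-$ has the same server as $A$. The exemption rule gives two facts.

**(F2)** If $K$ is the only first class of $A$ and $A$ has an inner class, then $K$ has no out-gate.

**(F3)** If $A$ is served by a class $K\subseteq A$, then $K$ is the only last class of some $B_0\in\mathcal B$ that has an inner class.

Let $\mathrm{In}(A)$ consist of the blocks from which a class met by $A$ can be reached in $G'-s-\sigma(A)$. Dually $\mathrm{Out}(B)$ consists of the blocks reachable from a class met by $B$ in $G'-s-\sigma(B)$. Walking backward and using (F1) gives:

**(F4)** Every in-neighbor of a block of $\mathrm{In}(A)$ is in $\mathrm{In}(A)$ or is $\sigma(A)$. So $\sigma(A)$ is on every path from $s$ to $\mathrm{In}(A)$. The classes of $\mathrm{In}(A)$ are the classes met by $A$ other than its server, and they are contained in $A$. The gates of $\mathrm{In}(A)$ are the gates lying on edges that enter inner classes of $A$.

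**Lemma 4.1.** Suppose $\sigma(A)\in\mathrm{Out}(B)$. By adding elements from classes $\le\sigma(A)$, we can enlarge $B$ to a $\mathcal B$-set with the same server that has an element outside $A$ in a class $\le\sigma(A)$.

*Proof.* If $\sigma(A)$ is a gate, $B$ already meets an earlier class. If it is a class split by $A$, then $B$ contains that class. Otherwise add the set $B_0$ of (F3). ∎

For an out-gate $\gamma$ let $E_\gamma$ be the union of the $\mathcal B$-sets it serves. This is itself a $\mathcal B$-set served by $\gamma$. A class $K$ is *tied* to $\gamma$ if $\gamma$ lies on an edge entering $K$, and $K$ is inner in some $A$ with $\sigma(A)\in\mathrm{Out}(E_\gamma)$.

In that case every path from $s$ to $K$ passes through $\sigma(A)$ and then $\gamma$. Since $G$ is a Hasse diagram, the in-neighbors of $K$ are exactly the classes in the group of $\gamma$. In particular $K$ is tied to at most one out-gate.

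The next lemma is the only place in Sections 4 and 5 that uses (B).

**Lemma 4.2.** Each class tied to an out-gate $\gamma$ is in $\mathcal A$, and so is the union of all of them.

*Proof.* Write $E=E_\gamma$. Let $K$ be tied to $\gamma$ by a set $A$, where we may assume $A\subseteq K^-$. Every other class met by $A$ is in $\mathrm{Out}(E)$, so $A-E=K$. By Lemma 4.1, $E\not\subseteq A$. Hence $K\in\mathcal A$ by (1).

Let $K'\ne K$ be tied by $A'\subseteq K'^-$. It suffices to show $K\cup K'\in\mathcal A$. Let $J$ be a class in the group of $\gamma$. Both $A$ and $A'$ meet $J$, and by (F1) and (F2) both contain it. So $A\cup A'\in\mathcal A$. If $E\not\subseteq A\cup A'$, subtracting $E$ gives $K\cup K'$.

Assume $E\subseteq A\cup A'$. Lemma 4.1 gives $b\in E-A$ in a class $\le\sigma(A)$. Since $b\in A'$, its class is $\ge\sigma(A')$. Symmetrically there is $b'\in E-A'$ in a class between $\sigma(A)$ and $\sigma(A')$. So both servers equal one class $L\prec J$, which contains $b$ and $b'$.

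Choose $u\in J$, $v\in K$ and $v'\in K'$. By (O3) some $B$ contains $u,v,v'$ and misses $L$. Put
$$T_1=A,\qquad T_2=A',\qquad T_3=S-B,\qquad T_4=S-E.$$
The elements $u,b',v,b,v',s$ have types $12,13,14,23,24,34$ respectively. So (B) applies.

The complement of $m(T_1,T_3,T_4)$ contains $b$ and $u$ but not $b'$ or $s$. It splits $L$ and meets a later class, so by (F1) it is not in $\mathcal B$. The same holds for $m(T_2,T_3,T_4)$. Therefore $\mathcal F$ contains
$$m(T_1,T_2,T_4)=(A\cap A')\cup K\cup K'.$$
This is an $\mathcal A$-set missing $b\in E$. Subtracting $E$ gives $K\cup K'\in\mathcal A$. ∎

Consider the $\mathcal A$-sets in which a class $K$ is inner. Their servers lie on every path from $s$ to $K$, so they are linearly ordered. Let $\alpha(K)$ be the last of these servers, or $s$ if there is none.

**Lemma 4.3.** Suppose $\alpha(K)\in\mathrm{Out}(B)$ and $B$ misses $K$. Then $\sigma(B)$ is an out-gate to which $K$ is tied.

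*Proof.* Write $\alpha=\alpha(K)$. Take $A\subseteq K^-$ served by $\alpha$, with $K$ inner. By Lemma 4.1 assume that $B$ has an element $b\notin A$ in a class $\le\alpha$.

Every first class $J$ of $A$ is in $\mathrm{Out}(B)$. This is clear if $\alpha=J$. If $\alpha$ is a gate, the only alternative is $J=\sigma(B)$, which the dual of (F2) excludes. Fix such a class $J$. It lies on a path from $\alpha$ to $K$. So by the choice of $\alpha$, every $\mathcal A$-set in which $K$ is inner meets $J$.

The $\mathcal A$-set $A-B$ contains $K$ and misses $J$. Hence $K$ is first in it. Let $L$ be an in-neighbor of $K$ in $G$. Then $A$ meets $L$ and $A-B$ does not. So $B$ meets $L$, and $L$ is last in $B$ because $B$ misses $K$. If $\sigma(B)$ is a gate, it is the out-gate of $L$, and $K$ is tied to it.

Otherwise $\sigma(B)=L$. Then $L$ is not first in $A$, so $L\subseteq A$ and hence $L\subseteq B$. The dual of (F3) gives $A_0\in\mathcal A$ that has $L$ as its only first class and has an inner class. Since $b\notin A\cup A_0$, the set $(A\cup A_0)-B$ is in $\mathcal A$. It meets $A_0$, because $B\subseteq L^-$. Its union with $A_0$ is an $\mathcal A$-set that has $K$ as an inner class and misses $J$. This is a contradiction. ∎

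## 5. Constructing the network

This section assembles a network for $\mathcal F$ from networks for subfamilies.

A *1-cut* is a vertex set $W$ with $\rho(W)=1$. A *model* of $\mathcal F$ is a strongly connected network with capacities 1 and $\infty$ whose 1-cuts restrict to $\mathcal F$, apart from trivial sets. For each class $K$ define
$$\mathcal F_K=\{X\in\mathcal F\mid X\subseteq K^+\ \text{ or }\ S-X\subseteq K^-\}.$$
This is the intersection of $\mathcal F$ with a ring family over $S$.

**Theorem 5.1.** Assume (B) and (O1)–(O3). If every $\mathcal F_K$ has a model, so does $\mathcal F$.

We first describe the network $H$. It has a vertex $s$ and disjoint subnetworks $H_\beta$, one for each block $\beta$.

- For a class $K$, $H_K$ is a model of $\mathcal F_K$. Write $v_K$ for its copy of $v\in S$. An element $v\in N$ is identified with its copy in its own class.
- For a gate, $H_\beta$ has two vertices $t,h$, a unit edge $th$ and an infinite edge $ht$.

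For $A$ served by a class $K$, let $A^*$ be the largest $\mathcal A$-set contained in $K^+$ that agrees with $A$ on $K$. Define the *lift* $\Lambda(A)$ to contain $H_\beta$ for each $\beta\in\mathrm{In}(A)$, together with part of the server. This part is $\{h\}$ if the server is a gate. If the server is a class $K$, it is a fixed 1-cut of $H_K$ restricting to $A^*$. Then $\Lambda(A)\cap S=A$.

Dually $\Lambda(B)$ contains the subnetworks of $\mathrm{Out}(B)$, together with either $\{t\}$ or a set of out-degree one restricting to $B^*$.

An edge between different subnetworks, or between $s$ and a subnetwork, is *safe* if it enters no $\Lambda(A)$ and leaves no $\Lambda(B)$. Complete $H$ by adding all safe edges, with infinite capacity. Each $\Lambda(A)$ is then a 1-cut, as is the complement of each $\Lambda(B)$. So every nontrivial member of $\mathcal F$ is represented. It remains to show that there are enough safe edges.

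Call $t$ the *entry* of a gate. The entries of a class $K$ are the vertices $u_K$ with $u\in S-K^+$. An entry of $\beta$ lies in $\Lambda(A)$ only if $\beta\in\mathrm{In}(A)$. *Exits* are dual. The vertex $s$ counts as both an entry and an exit.

**Lemma 5.1.** For each edge $\beta\gamma$ of $G'$, some safe edge goes from an exit of $\beta$ to an entry of $\gamma$. Hence $H$ is strongly connected.

*Proof.* If $\beta$ is a gate use the exit $h$. If $\beta$ is a class $K$ use $v_K$, where $v$ is an element of $\gamma$ if $\gamma$ is a class, an element of its group if $\gamma$ is an in-gate, and $s$ otherwise. Choose the entry dually.

Suppose the entry lies in $\Lambda(A)$. Then $\gamma\in\mathrm{In}(A)$, so $\beta$ is in $\mathrm{In}(A)$ or is the server. The exit is clearly in $\Lambda(A)$ unless $\beta$ is a class serving $A$.

In that case (F2) shows $\gamma$ is not an out-gate. So $\gamma$ is a class contained in $A$, or the in-gate of an inner class of $A$. In the latter case $A^*$ contains the whole group. Either way $v\in A^*$. Thus the edge enters no $\Lambda(A)$. Dually it leaves no $\Lambda(B)$. ∎

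For a class $K$ let $e(K)$ be the out-gate to which it is tied, if there is one. Otherwise let $e(K)$ be its in-gate, if there is one, and otherwise $K$ itself.

Let $c(\gamma)$ be the union of the tied classes if $\gamma$ is an out-gate, the union of the group if $\gamma$ is an in-gate, and $\gamma$ itself if it is a class. For a gate, $c(\gamma)\in\mathcal A$. The classes in $c(\gamma)$ have the same in-neighbors.

Let $U(K)$ be the set of elements of $S-K^+$ that lie in $B^*$ for every $B$ served by $K$ with $\alpha(K)\in\mathrm{Out}(B)$. If there is no such $B$ then $s\in U(K)$. If $A$ is served by $\alpha(K)$ and has $K$ as an inner class, then
$$A\cap(K^--K)\subseteq U(K). \tag{3}$$
This holds because each class concerned lies on a path from $\alpha(K)$ to $K$, and hence in $\mathrm{Out}(B)$. In particular $U(K)$ is never empty.

**Lemma 5.2.** Let $K$ be a class, $\alpha=\alpha(K)$ and $e=e(K)$. Let $p$ be $s$ if $\alpha=s$, the exit of $\alpha$ if it is a gate, and $v_\alpha$ for any $v\in K$ if it is a class. Let $q$ be the entry of $e$ if it is a gate, and $u_K$ for any $u\in U(K)$ if $e=K$. Then $pq$ is safe.

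*Proof.* Suppose $q\in\Lambda(A)$, so $e\in\mathrm{In}(A)$. Both $\alpha$ and $\sigma(A)$ lie on every path from $s$ to $e$. If $\sigma(A)<\alpha$ then $\alpha\in\mathrm{In}(A)$, and $p\in\Lambda(A)$.

Otherwise $A$ has an inner class contained in $c(e)$. For $e=K$ this holds because $K$ has no in-gate. For an in-gate it is (F4). For an out-gate, $\sigma(A)$ lies between $e$ and the server of a set that ties $K$ to $e$. So $\sigma(A)\in\mathrm{Out}(E_e)$, and the inner class given by (F4) is tied to $e$.

Hence $K$ is inner in the $\mathcal A$-set $A\cup c(e)$, which has the same server as $A$. The choice of $\alpha$ gives $\sigma(A)=\alpha$. If this server is a class then $K\subseteq A^*$. So again $p\in\Lambda(A)$.

Now suppose $p\in\Lambda(B)$, so $\alpha\in\mathrm{Out}(B)$. If $B$ misses $K$, Lemma 4.3 gives $\sigma(B)=e$, and $q\in\Lambda(B)$. If $B$ meets $K$, then either $e\in\mathrm{Out}(B)$ or $e=K=\sigma(B)$. In the latter case $u\in B^*$. So again $q\in\Lambda(B)$. ∎

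*Proof of Theorem 5.1.* Let $W$ be a 1-cut of $H$ and put $X=W\cap S$. We must show $X\in\mathcal F$. By duality assume $s\notin W$.

The unit edge entering $W$ lies in some $H_\beta$. Every other subnetwork is strongly connected, so it is not split by $W$. Let $\Omega$ be the set of blocks whose subnetworks lie in $W$. By Lemma 5.1, every in-neighbor of a block of $\Omega$ is in $\Omega$ or is $\beta$. So all blocks of $\Omega$ are $>\beta$, and a block preceding one of them is in $\Omega$ or is $\le\beta$.

Let $Z$ be the set of elements outside $X$ whose class is $\le\beta$. Then $X^--X\subseteq Z$. It suffices to find an $\mathcal A$-set containing $X$ and missing $Z$, since its intersection with $X^-$ is $X$.

Define a *seed* to be an $\mathcal A$-set missing $Z$ with the following property. If $\beta$ is a gate, it contains $c(\beta)$. If $\beta$ is a class, it contains $X\cap\beta$ and every class $K\in\Omega$ with $\alpha(K)=\beta$ and $e(K)\in\Omega$.

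*A seed suffices.* Enlarge it to a maximal $\mathcal A$-set $A$ missing $Z$. We show that each class $K\in\Omega$ lies in $A$, by induction along the order.

If $e(K)\notin\Omega$, then $\beta$ is $e(K)$ or the in-gate of $K$. So $K\subseteq c(\beta)\subseteq A$.

If $e(K)\in\Omega$, Lemma 5.2 shows that $\alpha(K)$ is in $\Omega$ or equals $\beta$. If it equals $\beta$ and is a class, the seed contains $K$. Otherwise take $A'$ served by $\alpha(K)$, with $K$ inner. All classes of $A'$ are $>\beta$, so $A'$ misses $Z$. It meets an in-neighbor of $K$, which is in $\Omega$ and so lies in $A$ by induction. Thus $A\cup A'\in\mathcal A$, and maximality gives $K\subseteq A$.

*A seed exists.* If $\beta$ is a gate take $c(\beta)$. So let $\beta$ be a class $L$, and put $T=\{v\in S\mid v_L\in W\}$. Then $T\in\mathcal F_L$ and $T\cap L=X\cap L$. If $s\notin T$, then $T$ is an $\mathcal A$-set contained in $L^+$, and Lemma 5.2 shows it is a seed.

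Assume $s\in T$. Then $B=S-T$ is a $\mathcal B$-set contained in $L^-$. Let $M\subseteq L^+$ be the union of the $\mathcal A$-sets served by $L$. It contains every class $K$ with $\alpha(K)=L$. It suffices to find $A\in\mathcal A$ with
$$L\cup M\subseteq A,\qquad A\cap(L^--L)\subseteq B,\qquad B\not\subseteq A, \tag{4}$$
for then $A-B$ is a seed.

If $L\in\mathcal A$ take $A=L\cup M$. By Lemma 5.1 a safe edge goes from outside $W$ to an entry $u_L$. So $u\in B-L^+$, and (4) holds.

If $L\notin\mathcal A$, then $L$ has no in-gate and is not tied, so $e(L)=L$. Lemma 5.2 gives $U(L)\subseteq B$. Hence $s\notin U(L)$, so some set $B_1$ served by $L$ has $\alpha=\alpha(L)\in\mathrm{Out}(B_1)$. In particular $\alpha\ne s$.

Take $A'$ served by $\alpha$, with $L$ inner, and put $A=A'\cup M$. The first condition of (4) is clear and the second is (3). For the third we find an element of $U(L)$ outside $A'$. Let $B_1$ range over all the sets just described.

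- If $\alpha$ is a class split by $A'$, every $B_1$ contains $\alpha-A'$.
- If $\alpha$ is a class contained in $A'$, every $B_1^*$ contains the set $B_0$ of (F3). That set has an element preceding $\alpha$.
- If $\alpha$ is a gate, then $\sigma(B_1)=L\in\mathrm{In}(A')$. So every $B_1$ contains a class tied to $\alpha$, in the dual sense. By the dual of Lemma 4.2, every $B_1^*$ contains all such classes. They precede $\alpha$.

This proves (4) and the theorem. ∎

## 6. Size and applications

This section finishes the proof of Theorem 2.1 and derives its consequences.

**Lemma 6.1.** A crossing family satisfying (A) and (B) has a model.

*Proof.* Use induction on $|\mathcal F|+n$. If all members are trivial, take a cycle of infinite edges.

Suppose a member $X$ with $2\le|X|\le n-2$ crosses no member. Then no member splits both $X$ and $S-X$. Take models of the two families obtained by shrinking $X$ and by shrinking $S-X$, and identify the two shrunk elements. A 1-cut of the result splits only one of the two models. So the result is a model of $\mathcal F$.

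Suppose a member $\{v\}$ is not the intersection of two crossing members. Deleting it leaves a crossing family. Properties (A) and (B) persist, since their conclusions have at least two elements. Take a model of the smaller family and rename $v$ as $v'$. Add a new vertex $v$, a unit edge $v'v$ and an infinite edge $vv'$. This adds exactly the set $\{v\}$ to the family. Members of size $n-1$ are dual.

Otherwise $\mathcal F$ is reduced, and Lemma 3.1 gives an order. Each $\mathcal F_K$ satisfies (A) and (B). It is also smaller than $\mathcal F$. For let $Y$ be the ideal in (O4). If $K$ misses $Y$, then $\mathcal F_K$ omits the nonempty $\mathcal A$-sets in $Y$. If $K\subseteq Y$, it omits the complements of the nonempty $\mathcal B$-sets in $N-Y$. Induction and Theorem 5.1 complete the proof. ∎

**Lemma 6.2.** For $n\ge2$, a family with a model has a model with at most $4n-6$ unit edges and $9n-12$ vertices.

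*Proof.* Fix $s\in S$. Consider the unit edges $e$ that enter some 1-cut missing $s$ and meeting $S$. Let $D(e)$ be the largest such 1-cut. If $D(e)$ and $D(f)$ meet, their union is a 1-cut entered by $e$ or $f$. So one contains the other. Thus the sets $D(e)\cap S$ form a laminar family on $S-s$, with at most $2n-3$ distinct members.

For each member keep the edge $e$ whose set $D(e)$ is smallest. Suppose $f\ne e$ gives the same member, and let $W$ be a 1-cut entered by $f$ that misses $s$ and meets $S$. Then $W\cap D(e)$ is a 1-cut with the same restriction as $W$. It is entered by $e$, since $f$ does not enter $D(e)$.

Dually keep at most $2n-3$ edges for the 1-cuts containing $s$. Make all other unit edges infinite. The represented family is unchanged.

Finally retain only $S$ and the ends of the unit edges. Join two retained vertices by an infinite edge whenever there was a path of infinite edges from one to the other. A 1-cut of the new network extends to a 1-cut of the old one by adding all vertices that reach it along infinite edges. The converse is clear. ∎

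Replacing infinite capacities by 2 does not change the 1-cuts. If $\mathcal F$ has only trivial members, take the infinite cycle on $S$ and attach one more vertex, with a unit edge entering it and an infinite edge leaving it. Thus (iv) implies (ii), and Theorem 2.1 is proved.

The first consequence is the directed analog of the cactus theorem.

**Corollary 6.1.** The minimum cuts of any directed network on $n$ vertices are the restriction of the minimum cuts of a network with edge connectivity 1, capacities 1 and 2, and at most $9n$ vertices. ∎

Recall that an *intersecting family* contains the union and intersection of any two members that meet. Without auxiliary vertices, the minimum cuts missing a root are triangle-free when $\lambda>0$ [Ga, Lemma 8.1]. With auxiliary vertices no such limitation remains.

**Corollary 6.2.** Let $\mathcal I$ be an intersecting family on an $n$-element set $N$, not necessarily containing $N$, and let $s$ be a new element. There is a network with edge connectivity 1 and at most $9(n+1)$ vertices whose minimum cuts restrict on $N+s$ to $\mathcal I$, apart from $\emptyset$ and $N+s$.

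*Proof.* The family $\mathcal I\cup\{\emptyset,N+s\}$ is crossing. Property (A) is vacuous, since no nontrivial member contains $s$. Property (B) holds because
$$m(T_1,T_2,T_3)=\big(T_1\cap(T_2\cup T_3)\big)\cup\big(T_2\cap(T_1\cup T_3)\big)$$
is a union of two members that meet. ∎

This applies to the intersecting families of vertex cuts and of rigid subgraphs in Sections 9 and 10 of [Ga].

Lastly consider the family of Section 12 of [Ga]. For a digraph with a dijoin $D$, it consists of the sets that are left by no edge and entered by exactly one edge of $D$. This special case turns out to be as general as minimum cuts.

**Corollary 6.3.** Every representable family on $n$ elements is the restriction of such a family, for a digraph with $O(n)$ vertices.

*Proof.* Take a model with $O(n)$ vertices and unit edges. Replace each unit edge $ab$ by a unit edge $th$ and infinite edges $at$, $hb$ and $ht$. The restrictions of the 1-cuts do not change. Form a digraph from the reversals of all infinite edges, and let $D$ consist of its edges $th$. A set is left by no edge of this digraph iff it is entered by no infinite edge of the model. For such a set, $\rho$ counts the entering edges of $D$. Strong connectivity of the model makes $D$ a dijoin. ∎

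The families $\mathcal E_4$ and $\mathcal E_6$ show that Corollary 6.2 does not extend to all crossing families. By Theorem 2.1, every failure is already visible on at most six elements.
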